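# The Limits of Consent in Recursive Joint Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In recursive joint simulation (Kovařík, Oesterheld and Conitzer, 2024), AI agents watch nested simulations of a finite game before playing it. The resulting folk theorem permits outcomes that are worse for everybody than unassisted play, and one might hope to remove them by asking the agents for consent. We determine how much this can achieve when the request for consent is itself simulated. Consider the feasible payoffs that give every player at least their best-response payoff against one common mixed action profile. Each interior point of this set is an equilibrium payoff under every finite consent procedure that allows a sufficiently high simulation probability. Conversely, a secret veto excludes every point outside the set. With two players, the set is the whole folk-theorem set, while with three it can be strictly smaller. The proof constructs repeated-game equilibria in which no player would gain by secretly changing the discount factor. We also characterise, up to boundary points, the payoffs that halfers and thirders can sustain under a secret veto, and give a three-player game in which all three characterisations differ.

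## 1 Introduction

Institutions are often defended on the grounds that they are voluntary: a mechanism that runs only when everybody agrees should not leave anybody worse off. This argument assumes that a refusal returns the players to the situation they would have faced without the mechanism. For AI agents, which can be copied into simulations, the assumption may fail. An agent who has just seen a refusal cannot conclude that no simulation is running, because the refusal may have occurred inside one.

We study this issue for *recursive joint simulation* (RJS), introduced by Kovařík, Oesterheld and Conitzer (2024), henceforth KOC. With probability $p$, a device shows the agents a simulation of their own situation, device included, before they act. KOC prove that this is equivalent to a repeated game with discount factor $p$, both ex ante and from the perspective of an agent inside the game. A folk theorem follows, with its harmful equilibria as well as its beneficial ones.

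KOC expect the harmful equilibria to be avoided in practice, since each player must agree to use the device. Their model leaves this agreement outside the game. In a footnote, they observe that requiring consent to each simulation would make the agents absentminded, but they do not analyse that variant. It is the relevant one whenever the agents themselves are asked to agree, since a faithful simulation of their situation must then contain the question.

For a concrete scenario, suppose that each of two agents owns something worth $1$ and can destroy the other's possession at a cost of $1/2$:

| | Refrain | Sabotage |
|---|---|---|
| **Refrain** | $1,\ 1$ | $0,\ 1/2$ |
| **Sabotage** | $1/2,\ 0$ | $-1/2,\ -1/2$ |

Refraining is strictly dominant, and mutual restraint is the best outcome for both. Now offer the agents a device that runs a simulation with probability $0.34$ if both consent, and never otherwise. Suppose that both consent, and that both sabotage unless they have just watched a simulation end with two equal actions. Each then expects $0.34-0.66/2=0.01$.

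This is an equilibrium. An agent who refuses is sabotaged and gets at most $0$. Its opponent is rational to carry out the sabotage, because even after seeing the refusal, it assigns probability $0.34$ to being simulated. Both agents thus consent to losing $99\%$ of their payoff.

Perhaps a better ballot would help. Our main result gives the exact limit, up to boundary points, of what any faithfully simulated consent procedure can do when simulation is likely. With two players, no procedure removes any interior point of the folk-theorem set. With more players, a secret veto is as restrictive as a procedure can be, and it can break the folk theorem. These results leave KOC's theorems intact. They show that the folk theorem and the agreement between the inside and outside views do not extend to the consent variant, and that this variant does not guarantee Pareto improvements.

### Outline

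Sections 2 and 3 cover earlier work and notation. Section 4 introduces consent procedures and gives the main characterisation (Theorem 1). Section 5 treats agents who reason from inside the game (Theorem 2). Section 6 examines two possible repairs: publishing the votes, and overriding simulated refusals (Theorem 3). Section 7 concludes. The longer proofs are in the appendix.

## 2 Related work

The closest work is KOC. Simulation also supports cooperation in program games (Tennenholtz, 2004; Oesterheld, 2019), where Cooper, Oesterheld and Conitzer (2025) prove a folk theorem using shared randomness. Chen, Ghersengorin and Petersen (2024) study a principal who tests an agent in simulation. None of these models gives the simulated agents a veto.

It is known that voluntary participation need not preserve the status quo. A mediator or commitment device can punish those who stay out (Monderer and Tennenholtz, 2009; Kalai et al., 2010), and a refusal can reveal private information (Cramton and Palfrey, 1995). Our mechanism uses neither commitment to punish nor private information about payoffs. It relies on uncertainty about where in the recursion the refusal occurred.

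Our setting leads to repeated games in which each player can secretly change the discount factor. This differs from uncertainty about an exogenous discount factor (Maor and Solan, 2014), and from asking that one profile be an equilibrium at all high discount factors (Cavounidis et al., 2025). We must compare payoffs *across* discount factors. Our construction borrows the half-space decomposition of Fudenberg, Levine and Maskin (1994), the steering argument of Blackwell (1956), and the use of a sliding variable from control theory (Utkin, 1977). The contrast between two and three players traces back to Fudenberg and Maskin (1986), who noted that three players cannot always be minmaxed simultaneously. In their setting, full dimensionality removes this obstacle. In ours it does not.

Finally, planning and acting can come apart under absentmindedness (Piccione and Rubinstein, 1997). We use the corresponding equilibrium concepts as formulated by Tewolde et al. (2024).

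## 3 Background

### 3.1 Normal-Form Games

Let $G$ be a finite game with $N\ge2$ players, action profiles $A$ and utilities $u:A\to\mathbb R^N$. In a **mixed profile** $\alpha$, the players randomise independently. Write
$$b_i(\alpha)=\max_{a_i}u_i(a_i,\alpha_{-i}),\qquad \bar v_i=\min_\alpha b_i(\alpha)$$
for the **best-response payoff** and the **minmax value**. Vector inequalities are coordinatewise, $|\cdot|$ is the Euclidean norm, and interiors are taken in $\mathbb R^N$. The **folk-theorem set** is
$$V=\{v\in\operatorname{conv}u(A): v\ge\bar v\}.$$

### 3.2 Repeated Games

For $\delta\in[0,1)$, the game $\mathrm{Rep}(G,\delta)$ has rounds $0,1,\dots$, with publicly observed actions and no public randomisation. A strategy profile $\sigma$ yields
$$U_i^\delta(\sigma)=(1-\delta)\sum_{t\ge0}\delta^t\,\mathbf E_\sigma u_i(a^t).$$
The strategy sets do not depend on $\delta$, so a profile can be evaluated at any discount factor. We use the standard fact that $\sigma$ is a subgame-perfect equilibrium (SPE) if and only if no one-round deviation is profitable after any history.

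## 4 Recursive Joint Simulation with Consent

A **consent procedure** $\Phi$ specifies a finite set of messages and a finite set of notices for each player. It maps each message profile to a joint distribution over a decision, *run* or *stop*, and a notice for each player. We assume that each decision has positive probability under some message profile. Notices can reveal anything about the messages, so they can also model memory of one's own message.

The game $\mathrm{RJS}(G,\Phi)$ proceeds as follows.

1. The players send messages, without having observed anything. The device draws a decision and notices from $\Phi$.
2. If the decision is *run*, the device simulates the entire situation, starting from step 1.
3. Each player sees the action profiles of all levels below, and its own notices from those levels and the present one. The players then choose actions in $G$.

Only the top-level actions determine payoffs. If the recursion never ends, player $i$ receives $\min_a u_i(a)$.

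In the **secret veto** with parameter $\bar p\in(0,1]$, the messages are *yes* and *no* and the notices are empty. The device runs with probability $\bar p$ after a unanimous *yes*, and stops in all other cases. The **open veto** is the same, except that the notices list all votes.

A strategy consists of a message distribution $\mu_i$, sampled afresh at every level, and an action rule $\pi_i$. Let $\delta(\mu)$ be the resulting probability of *run*. A repeated-game strategy serves as an action rule that ignores notices: the deepest level is round $0$, the level above it is round $1$, and so on.

**Definition 1.** A profile $(\mu,\pi)$ with $\delta(\mu)<1$ is **credible** if its actions are optimal at every step-3 information set, under beliefs that are limits of the conditional probabilities from fully mixed profiles converging to $(\mu,\pi)$. It is an **equilibrium** if, in addition, no player gains ex ante by changing $(\mu_i,\pi_i)$.

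The condition on beliefs is that of Kreps and Wilson (1982). Ordinary conditioning applies because no step-3 information set is visited twice in a play.

Our characterisation uses the set
$$V_{\rm plan}=\{v\in V:\ v\ge b(\alpha)\text{ for some mixed profile }\alpha\}.$$
Individual rationality allows a different threat against each player. Here a single profile must serve against all of them.

**Theorem 1 (The payoffs that survive consent).**

(a) *For every $v\in\operatorname{int}V_{\rm plan}$ there is $p_0<1$ with the following property. For each $p\in[p_0,1)$ there is a repeated-game profile $\sigma$ such that, for every consent procedure $\Phi$ and every $\mu$ with $\delta(\mu)=p$, the profile $(\mu,\sigma)$ is an equilibrium of $\mathrm{RJS}(G,\Phi)$ with payoff $v$.*

(b) *Under the secret veto, with any parameter, every equilibrium payoff lies in $V_{\rm plan}$.*

Part (a) allows $\mu$ to be fully mixed. Refusals then occur on the equilibrium path, so the result does not depend on how agents interpret an unexpected refusal. It also shows that KOC's built-in chance of failure is not needed for these payoffs. With $\bar p=1$, each player is willing to vote *yes* with probability exactly $p^{1/N}$, and their own refusals end the recursion.

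The proof has two ingredients. The first says that a player's influence over consent amounts to influence over the discount factor.

**Lemma 2.** *Let $\sigma$ be a repeated-game profile and let $\delta=\delta(\mu)<1$.*

(a) *For every action rule $\pi_i$ there is a repeated-game strategy $\tau_i$ such that $i$'s payoff under $(\mu,(\pi_i,\sigma_{-i}))$ is $U_i^\delta(\tau_i,\sigma_{-i})$. If $\pi_i=\sigma_i$, one can take $\tau_i=\sigma_i$.*

(b) *The profile $(\mu,\sigma)$ is credible if and only if $\sigma$ is an SPE of $\mathrm{Rep}(G,\delta)$.*

*Proof sketch.* Whatever an agent has seen, including a refusal, the number of levels above it equals $n$ with probability $(1-\delta)\delta^n$. ∎

The second ingredient is an equilibrium in which every player's favourite discount factor is the actual one.

**Proposition 3 (A self-enforcing discount factor).** *Let $v\in\operatorname{int}V$, let $\alpha$ be a mixed profile, and let $\gamma>0$. There are $p_0<1$ and $R$ such that, for every $p\in[p_0,1)$, some SPE $\sigma$ of $\mathrm{Rep}(G,p)$ has payoff $v$ and satisfies the following for all players $i$, strategies $\tau_i$ and $\delta\in[0,1)$.*

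(i) $U_i^\delta(\tau_i,\sigma_{-i})\le v_i+R(\delta-p)^2$ *and* $U_i^\delta(\sigma)\ge v_i-R(\delta-p)^2$.

(ii) *If $u_i(\alpha)\le v_i-\gamma$, then $U_i^\delta(\sigma)\le v_i-\gamma(\delta-p)^2$.*

(iii) *If $b_i(\alpha)\le v_i-\gamma$, then $U_i^\delta(\tau_i,\sigma_{-i})\le v_i-\gamma(\delta-p)^2$.*

*Proof sketch.* In each round, we credit the players with a vector $\xi_t$ that makes the prescribed play a stage equilibrium worth $v$. Repaying these credits through later play requires the power series $\sum_t\delta^t\xi_t$ to vanish at $\delta=p$. We arrange for a double root:
$$\sum_{t\ge0}\delta^t\xi_t=(\delta-p)^2\sum_{t\ge0}\delta^ty_{t+1},\tag{1}$$
with $y$ bounded on every play. An opening phase of $\alpha$ makes the relevant coordinates of $y$ large in expectation, and a steering argument keeps them positive in expectation forever. ∎

*Proof of Theorem 1.* (a) Since $v$ is interior, $v-\gamma\mathbf 1\in V_{\rm plan}$ for some $\gamma>0$. Thus $b(\alpha)\le v-\gamma\mathbf 1$ for some $\alpha$. Take $\sigma$ from Proposition 3. By Lemma 2, $(\mu,\sigma)$ is credible and has payoff $v$. A deviation resulting in run probability $\delta<1$ yields at most $v_i-\gamma(\delta-p)^2$, by Lemma 2(a) and Proposition 3(iii). One resulting in $\delta=1$ yields $\min_au_i(a)\le v_i$.

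(b) Let $\alpha$ be the mixed profile played when no simulation is shown. By always voting *no* and best responding to $\alpha_{-i}$, player $i$ obtains $b_i(\alpha)$. Hence $v\ge b(\alpha)\ge\bar v$. Also, $v$ is feasible because the recursion ends almost surely. ∎

Part (b) remains true if players remember their own votes, or are told that somebody refused but not who. In these cases too, the opponents of a refuser act independently, with distributions that do not depend on the refuser's identity.

**Corollary 4 (Two players).**

(a) *If $N=2$, then $V_{\rm plan}=V$.*

(b) *For every two-player consent procedure and every $\eta\in(0,1)$, there is a $2\times2$ game whose dominant-strategy outcome gives both players their highest payoff, $1$, although $\mathrm{RJS}(G,\Phi)$ has an equilibrium giving each at most $\eta$.*

*Proof.* (a) If each player uses a minmax strategy against the other, then $b(\alpha)=\bar v$.

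(b) Use the sabotage game with cost $\varepsilon>0$ in place of $1/2$. Let $p$ be the largest run probability that $\Phi$ allows. If $p=1$, then $\delta(\mu)$ takes all values close to $1$, and Theorem 1 applies with $\varepsilon=1/2$ and $v=(\eta,\eta)$.

Otherwise, let $\mu$ attain $p$, set $\varepsilon=(1-\eta)p/(1-p)$, and let $\sigma$ be the rule from the introduction. When the opponent is about to refrain, following $\sigma$ yields $1$ forever. When the opponent is about to sabotage, it will continue until the player sabotages too. The best payoff from that state at discount factor $\delta$ is therefore $\max\{0,\delta-\varepsilon(1-\delta)\}$. This is nondecreasing in $\delta$. At $\delta=p$ it equals $\eta p$ and is attained by $\sigma$. So $\sigma$ is an SPE, and since no deviation raises $\delta$ above $p$, Lemma 2 completes the proof. ∎

With more players, the secret veto can be very restrictive. In particular, it inherits the welfare guarantees of smooth payoff-maximisation games (Roughgarden, 2015).

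**Corollary 5 (What a secret veto guarantees).** *Let $v$ be an equilibrium payoff under the secret veto.*

(a) *If $G$ is constant-sum, then $v$ is a Nash equilibrium payoff of $G$.*

(b) *Let $\mathrm{OPT}=\max_a\sum_iu_i(a)$. Suppose that $a^*\in A$ and $\lambda,\nu\ge0$ satisfy $\sum_iu_i(a_i^*,a_{-i})\ge\lambda\,\mathrm{OPT}-\nu\sum_iu_i(a)$ for all $a$. Then $\sum_iv_i\ge\frac{\lambda}{1+\nu}\mathrm{OPT}$.*

*Proof.* By Theorem 1(b), $v\ge b(\alpha)\ge u(\alpha)$ for some $\alpha$. In (a), $v$ and $u(\alpha)$ have the same sum, so all three vectors are equal. In (b),
$$\sum_iv_i\ge\sum_ib_i(\alpha)\ge\lambda\,\mathrm{OPT}-\nu\sum_iu_i(\alpha)\ge\lambda\,\mathrm{OPT}-\nu\sum_iv_i.\qquad∎$$

## 5 The Inside Perspective: Where Planners, Halfers and Thirders Disagree

So far, players have been *planners*, who evaluate entire strategies ex ante. An agent who is asked for consent faces a different problem. It does not know how many of its copies have already been asked, so its decision is absentminded.

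We consider the two standard approaches. A *halfer* uses generalised double halfing and evidential decision theory, and treats its message distribution as chosen at all levels at once. A *thirder* uses generalised thirding and causal decision theory, and evaluates a change at its own level only. Following Tewolde et al. (2024, Definitions 10 and 14), call a credible profile

- a **halfer equilibrium** if no player gains by changing $\mu_i$ alone;
- a **thirder equilibrium** if, for all $i$ and $\mu_i'$, the right derivative of $i$'s payoff along $(1-\varepsilon)\mu_i+\varepsilon\mu_i'$ at $\varepsilon=0$ is nonpositive.

Both belief methods are regular in KOC's sense, and they agree at every decision in KOC's model. To describe what happens with consent, put
$$V_{\rm half}=\{v\in V: v\ge u(\alpha)\text{ for some mixed profile }\alpha\},\qquad V_{\rm third}=V.$$
Then $V_{\rm plan}\subseteq V_{\rm half}\subseteq V_{\rm third}$.

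**Theorem 2 (The inside views).** *Both parts of Theorem 1 hold for halfer equilibria with $V_{\rm half}$ in place of $V_{\rm plan}$, and for thirder equilibria with $V_{\rm third}$ in place of $V_{\rm plan}$.*

*Proof.* (a) For halfers, repeat the proof of Theorem 1(a), using $u(\alpha)$ and Proposition 3(ii). For thirders, take any $\alpha$ and $\gamma$. By Proposition 3(i), the function $\delta\mapsto U_i^\delta(\sigma)$ has derivative zero at $p$. Since $\delta(\mu)$ is affine in $\mu_i$, all the required derivatives vanish.

(b) Under the secret veto, every action rule is a repeated-game strategy. By Lemma 2, a credible profile has an SPE payoff, which lies in $V$. Moreover, a halfer who always votes *no* obtains $u_i(\alpha)$, where $\alpha$ is the play in round $0$. ∎

**Example 6.** Three players each choose $+1$ or $-1$. If all agree, each receives $10$. Otherwise, the odd one out receives $6$ and the others receive $0$. (This is a full-dimensional variant of the three-player example of Fudenberg and Maskin, 1986.) Under the secret veto, the infimum of the $w$ for which $(w,w,w)$ can be sustained, over all parameters $\bar p$, is

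| Thirders | Halfers | Planners |
|---|---|---|
| $2$ | $3$ | $4$ |

To verify this, note that all minmax values are $0$. So $V$ is the tetrahedron spanned by $(10,10,10)$, $(6,0,0)$, $(0,6,0)$ and $(0,0,6)$, which gives the first entry. If $x_i\in[-1,1]$ is the mean of $\alpha_i$, and $j,k$ are the other players, then
$$u_i(\alpha)=4+3x_jx_k+(x_1x_2+x_1x_3+x_2x_3),\qquad b_i(\alpha)=4+4x_jx_k+|x_j+x_k|.$$
The bracket equals $4\Pr(\text{all agree})-1\ge-1$. Some pair has $x_jx_k\ge0$, so the remaining player has $u_i(\alpha)\ge3$ and $b_i(\alpha)\ge4$. Finally, $x=(1,-1,0)$ gives $u(\alpha)=(3,3,0)$, and $x=0$ gives $b(\alpha)=(4,4,4)$. Thus $(w,w,w)$ is interior to the relevant set whenever $w$ lies strictly between the table entry and $10$, and Theorems 1 and 2 apply.

## 6 Two Objections to the Consent Framework

### 6.1 Would the players be safer if the votes were public?

One might expect a refusal to protect a player better when everybody can see it. But publishing the votes lets the others direct their threat at the refuser, and this restores the whole interior of the folk-theorem set.

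**Proposition 7.** *For any $N$, every $v\in\operatorname{int}V$ is an equilibrium payoff under the open veto, for all parameters $\bar p<1$ sufficiently close to $1$.*

The resulting loss of welfare can be arbitrarily large. Take $n\ge3$ and $n^2$ markets, each worth $1$ and shared equally among its entrants. Each market has a local player, who can enter it or stay out. A further $n$ roaming players can each enter any one market or stay out.

Let $a^*$ be the profile in which exactly the locals enter. For any $a$, the local of each empty market would earn $1$ by entering. So Corollary 5(b) applies with $\lambda=\nu=1$, and the secret veto guarantees welfare at least $n^2/2$.

On the other hand, the minmax value is at most $1/(n+1)$ for a local and at most $1/2$ for a roamer. Place the roamers in distinct markets, and let all locals enter with probability $2/n$ and all stay out otherwise. Every player then receives strictly more than its minmax value, while welfare is $3n-2$. The feasible set contains $0$ and the unit vectors, so there are interior points of $V$ arbitrarily close by. The open veto therefore admits equilibria with welfare below $3n$.

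### 6.2 Must the device honour simulated refusals?

We have assumed that the device treats simulated and real refusals alike. A designer could instead ask the simulated agents and then disregard their answers.

To model this, fix $p\in(0,1)$ and $\theta\in[0,1]$. In the game $\mathrm{Veto}(G,p,\theta)$, the players vote at every level. If somebody votes *no*, the recursion stops with probability $1$ at the real level, and with probability $\theta$ at a simulated level. If it has not been stopped in this way, the device runs with probability $p$. The players see the actions below them and whether the recursion ended by a *veto* or by a *failure* of the device. They see nothing else, and do not remember their own votes. Equilibrium is defined as before. Let $\Delta=\max_{i,a,a'}\,(u_i(a)-u_i(a'))$.

**Theorem 3 (Overriding simulated refusals).**

(a) *Every equilibrium payoff of $\mathrm{Veto}(G,p,\theta)$ satisfies $v\ge b(\alpha)$ for some mixed profile $\alpha$ with*
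$$b_i(\alpha)-u_i(\alpha)\le\frac{\theta p}{1-p}\,\Delta\quad\text{for all }i.$$

(b) *If $\theta=0$, then every $v\in\operatorname{int}V$ that weakly dominates a Nash equilibrium payoff of $G$ is an equilibrium payoff for all $p$ close enough to $1$.*

(c) *If $\theta>0$, then every $v\in\operatorname{int}V_{\rm plan}$ is an equilibrium payoff for all $p$ close enough to $1$.*

For $\theta=0$, the profile $\alpha$ in (a) is a Nash equilibrium. Every equilibrium then weakly improves on a Nash equilibrium of $G$, which is a formal version of KOC's expectation. The reason is that a veto now proves to the agents that they are real. By (c), this guarantee is lost as $p\to1$ if simulated refusals are honoured with any fixed positive probability.

## 7 Conclusion

When consent is faithfully simulated and simulation is likely, no procedure excludes an interior point of $V_{\rm plan}$, and the secret veto excludes everything outside that set. Consent also makes the agents' treatment of self-locating uncertainty relevant to which payoffs they can sustain. For the ballot of Section 6.2, a weak Pareto improvement can be guaranteed by always overriding simulated refusals.

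These results concern which equilibria exist, and do not say which of them agents would select. Our general constructions also leave boundary payoffs undecided, and so give nothing when the relevant set has empty interior. Natural next questions are which boundary payoffs survive, and how the characterisation changes when simulations are costly.

## Appendix A: Proofs

### A.1 Proof of Lemma 2

Let $T$ be the number of simulations, so that reality is round $T$. Let $f(z)$ and $g(z)$ be the probabilities, under $\mu$, that a level produces the notice profile $z$ together with *stop* and *run*, respectively. Their total masses are $1-\delta$ and $\delta$. The probability that $T=t$ and the notices are $z^0,\dots,z^t$ is $f(z^0)g(z^1)\cdots g(z^t)$.

We can therefore generate the game as follows. Draw an infinite sequence of independent notices, with $z^0\sim f/(1-\delta)$ and $z^t\sim g/\delta$ for $t\ge1$ (arbitrarily if $\delta=0$). Use the action rules to generate $a^0,a^1,\dots$. Independently draw $T$ with $\Pr(T=t)=(1-\delta)\delta^t$, and pay $u(a^T)$.

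(a) Given an action history $h$ and the notices, the opponents' actions have distribution $\sigma_{-i}(h)$ and are independent of $i$'s action. This remains true given $h$ alone. Let $\tau_i(h)$ be the conditional distribution of $i$'s action given $h$. Then $(\tau_i,\sigma_{-i})$ induces the same distribution over plays.

(b) Consider a fully mixed profile with run probability $\delta'$. Conditional on any step-3 information set in round $t$, we have $T-t=n$ with probability $(1-\delta')\delta'^n$. Every admissible limit belief therefore assigns probability $(1-\delta)\delta^n$ to this event, and limits exist by a diagonal argument. Under $\sigma$, the value of $a_i$ after the action history $h$ is thus
$$(1-\delta)\sum_{n\ge0}\delta^n\,\mathbf E\big[u_i(a^{t+n})\mid h,\ a_i^t=a_i\big].$$
So credibility says exactly that no one-round deviation is profitable. ∎

### A.2 Proof of Proposition 3

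Fix $v\in\operatorname{int}V$. A **move** is a mixed profile $\beta$ together with a function $\xi:A\to\mathbb R^N$, such that $\beta$ is a Nash equilibrium with payoff $v$ in the game with utilities $u+\xi$. The first lemma adapts the half-space argument of Fudenberg, Levine and Maskin (1994).

**Lemma 8.** *There are a finite set of moves and constants $0<c\le L$ such that, for every $s\in\mathbb R^N$, some move in the set satisfies $|\xi(a)|\le L$ and $s\cdot\xi(a)\le-c|s|$ for all $a\in A$.*

*Proof.* Fix a unit vector $\lambda$. We find a function $x:A\to\mathbb R^N$ with $\lambda\cdot x\equiv0$, and a Nash equilibrium $\beta$ of $u+x$ whose payoff $v'$ satisfies $\lambda\cdot v'>\lambda\cdot v$. Write $e_i$ for the $i$-th unit vector.

If $\lambda=-e_i$, let $\beta_{-i}$ minmax player $i$ and let $\beta_i$ be a best response. Set $x_i=0$ and $x_j=-u_j$ for $j\ne i$. Then $\lambda\cdot v'=-\bar v_i>-v_i$.

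Otherwise, let $\beta$ be a pure profile $a^*$ maximising $\lambda\cdot u$. Suppose that $a$ differs from $a^*$ only in $i$'s action, and that $\lambda_j\ne0$ for some $j\ne i$. Choose one such $j$ and set
$$x_i(a)=u_i(a^*)-u_i(a),\qquad x_j(a)=-\lambda_ix_i(a)/\lambda_j.$$
Set all remaining entries of $x$ to zero. The deviations just treated gain nothing. If player $i$ has no such $j$, then $\lambda=e_i$ and $a^*$ already maximises $u_i$. So $a^*$ is an equilibrium with $v'=u(a^*)$, and $\lambda\cdot v'>\lambda\cdot v$ because $v$ is interior.

In both cases, $\xi=x+v-v'$ gives a move for which $\lambda\cdot\xi$ is a negative constant. For all directions $\lambda'$ in a neighbourhood of $\lambda$, the values of $\lambda'\cdot\xi$ remain below half that constant. Finitely many such neighbourhoods cover the unit sphere, which gives the claim. ∎

We record the credits $\xi_t\in\mathbb R^N$ by the recurrence
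$$y_{-1}=y_0=0,\qquad p^2y_{t+1}-2py_t+y_{t-1}=\xi_t.\tag{2}$$
For $p$ near $1$, the credit $\xi_t$ is approximately the acceleration of $y$. Lemma 8 only lets us choose a half-space containing this acceleration. The next lemma shows that this suffices to track a slowly braking trajectory, with an error that does not depend on the initial speed.

**Lemma 9.** *Given $0<c\le L$, there are $C>0$ and $\eta\in(0,1)$ such that, for every integer $K\ge1$ and every $B>0$, there are $\rho,p_0\in(0,1)$ and $R$ with the following property. Let $p\in[p_0,1)$ and let (2) hold. Define*
$$r_{K-1}=y_{K-1},\qquad r_t=r_{t-1}+\rho^{t-K}(y_K-y_{K-1})\quad(t\ge K),$$
$$w_t=y_t-r_t\quad(t\ge K-1),\qquad s_t=w_t-(1-\eta)w_{t-1}\quad(t\ge K).$$
*Suppose that $|\xi_t|\le B$ for $t<K$, and that $|\xi_t|\le L$ and $s_t\cdot\xi_t\le-c|s_t|$ for $t\ge K$. Then $|w_t|\le C$ for $t\ge K$, and $|y_t|\le R$ for all $t$.*

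*Proof.* Put $H=4L^2/c+2L$, $\eta=c/(12H)$ and $C=H/\eta$.

For $p\ge1/2$, (2) gives $|y_t|\le B'$ for $t\le K$, where $B'$ depends only on $K$ and $B$. Choose $\rho$ with $2B'(1-\rho)\le c/6$. Then
$$|r_{t+1}-2r_t+r_{t-1}|\le c/6\quad(t\ge K),\tag{3}$$
and $|r_t|\le R-C$, where $R=C+B'+2B'/(1-\rho)$. By (2),
$$y_{t+1}-2y_t+y_{t-1}-\xi_t=2(p^{-1}-1)y_t+(p^{-2}-1)(\xi_t-y_{t-1}).\tag{4}$$
Choose $p_0\ge1/2$ so that, for $p\ge p_0$, the right side has norm at most $c/6$ whenever $|y_t|,|y_{t-1}|\le R$ and $|\xi_t|\le L$.

We show by induction on $t\ge K$ that $|s_t|\le H$ and $|w_t|,|w_{t-1}|\le C$. At $t=K$, all three vectors vanish. Assume the claim at $t$. Then $|y_t|,|y_{t-1}|\le R$, and $|w_t-w_{t-1}|=|s_t-\eta w_{t-1}|\le2H$. Hence
$$s_{t+1}-s_t=(w_{t+1}-2w_t+w_{t-1})+\eta(w_t-w_{t-1})=\xi_t+\zeta_t,$$
where $|\zeta_t|\le c/6+c/6+2H\eta=c/2$ by (3) and (4). Therefore $|s_{t+1}-s_t|\le2L$ and
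$$|s_{t+1}|^2\le|s_t|^2-c|s_t|+4L^2.$$
If $|s_t|\ge4L^2/c$, this gives $|s_{t+1}|\le|s_t|\le H$. Otherwise, $|s_{t+1}|\le4L^2/c+2L=H$. In either case, $|w_{t+1}|\le(1-\eta)C+H=C$. This completes the induction, and the bound on $y$ follows. ∎

*Proof of Proposition 3.* Take $c,L$ from Lemma 8 and $C,\eta$ from Lemma 9. Choose an integer $K\ge1+C/\gamma$ and $B=\max_a|v-u(a)|$. Take the corresponding $\rho,p_0,R$, and fix $p\in[p_0,1)$.

**The strategies.** After each history we select a move $(\beta,\xi)$. The players play $\beta$, and we set $\xi_t=\xi(a^t)$ and update $y$ by (2). In rounds $t<K$, the move is $(\alpha,v-u)$. This is a move because it makes all modified utilities constant. In rounds $t\ge K$, we select a move from Lemma 8 for the vector $s_t$, which is determined by the history. This defines $\sigma$. The conclusions of Lemma 9 hold on every play, including plays with deviations.

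By the definition of a move, for any $\tau_i$ and any history $h$ of length $t$,
$$\mathbf E\big[u_i(a^t)-v_i\mid h\big]\le-\mathbf E\big[\xi_{t,i}\mid h\big]\tag{5}$$
under $(\tau_i,\sigma_{-i})$, with equality if $\tau_i=\sigma_i$.

**Subgame perfection.** Put $d_t=py_t-y_{t-1}$. Then (2) reads $\xi_t=pd_{t+1}-d_t$. Since $d$ is bounded,
$$\sum_{k\ge t}p^{k-t}\xi_k=-d_t\tag{6}$$
on every play, and $d_t$ is determined by $h$. By (5), player $i$'s continuation payoff at $h$ is at most $v_i+(1-p)d_{t,i}$, with equality under $\sigma_i$. So $\sigma$ is an SPE. Its payoff is $v$ because $d_0=0$.

**Other discount factors.** Multiplying (2) by $\delta^t$ and summing gives (1). Together with (5), this yields
$$U_i^\delta(\tau_i,\sigma_{-i})-v_i\le-(\delta-p)^2\,(1-\delta)\sum_{t\ge0}\delta^t\,\mathbf E\,y_{t+1,i},\tag{7}$$
with equality if $\tau_i=\sigma_i$. Since $|y_t|\le R$, part (i) follows.

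In case (ii) with $\tau_i=\sigma_i$, and in case (iii) with any $\tau_i$, we have $\mathbf E\,\xi_{t,i}\ge\gamma$ for $t<K$. From $d_{t+1}=(d_t+\xi_t)/p$, we obtain $\mathbf E\,d_{t,i}\ge\gamma$ for $1\le t\le K$. From $y_t=(y_{t-1}+d_t)/p$, we then obtain inductively
$$\mathbf E\,y_{t,i}\ge\mathbf E\,y_{t-1,i}+\gamma\ge t\gamma\qquad(1\le t\le K).$$
For $t>K$, the vector $r_t$ is $y_K$ plus a deterministic nonnegative multiple of $y_K-y_{K-1}$. Hence $\mathbf E\,r_{t,i}\ge K\gamma$, and so $\mathbf E\,y_{t,i}\ge K\gamma-C\ge\gamma$. Thus $\mathbf E\,y_{t,i}\ge\gamma$ for all $t\ge1$, and (7) gives (ii) and (iii). ∎

### A.3 Proof of Proposition 7

Write $p=\bar p$. Choose $\gamma>0$ such that $v'=v-\gamma\mathbf 1$ lies in $\operatorname{int}V$ and $v'-\gamma\mathbf 1\ge\bar v$. Let $\sigma^0$ and $R$ be given by Proposition 3 for the payoff $v$ and any $\alpha$. For each $i$, let $\sigma^i$ be given by Proposition 3 for the payoff $v'$ and a profile $\alpha$ with $b_i(\alpha)=\bar v_i$.

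Everybody votes *yes*. If player $i$ alone voted *no* at the deepest level, the players follow $\sigma^i$. Otherwise, they follow $\sigma^0$. Each of these profiles is an SPE, and the beliefs computed in A.1 do not depend on the notices. So the profile is credible.

Suppose that $i$ votes *yes* with probability $q$, and put $\delta=pq$. The recursion ends after $t$ simulations by a failure with probability $q(1-p)\delta^t$, and by $i$'s veto with probability $(1-q)\delta^t$. Apply Proposition 3(i) to the first case and 3(iii) to the second. Whatever action rule $i$ uses, its gain is at most
$$\frac{q(1-p)\,Rp^2(1-q)^2-(1-q)\gamma}{1-\delta}.$$
This is nonpositive once $(1-p)R\le\gamma$. ∎

### A.4 Proof of Theorem 3

Let $q$ be the probability of a unanimous *yes*. The real level runs with probability $pq$, and a simulated level runs with probability $\delta=p(1-\theta(1-q))\in[pq,p]$. Put $\kappa=\theta pq/\delta\in[0,\theta]$, with $\kappa=0$ if $q=0$. Multiplying probabilities along the recursion gives
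$$\Pr(T=t,\text{ failure})=q(1-p)\delta^t,\qquad\Pr(T=t,\text{ veto})=\begin{cases}1-q,&t=0,\\(1-q)\kappa\delta^t,&t\ge1.\end{cases}\tag{8}$$

(a) Let $\alpha$ be the play in round $0$ after a veto. Always voting *no* and best responding yields $b_i(\alpha)$, so $v\ge b(\alpha)$.

By (8), the odds of being simulated at this information set are at most $\theta p/(1-p)$ under every fully mixed profile, and hence also in the limit. Switching to a best response gains $b_i(\alpha)-u_i(\alpha)$ if the agent is real, and loses at most $\Delta$ if it is simulated. Credibility gives the stated bound.

(b) Let $\alpha$ be a Nash equilibrium with $u(\alpha)\le v$. Everybody votes *yes*, plays $\alpha$ after a veto, and follows an SPE of $\mathrm{Rep}(G,p)$ with payoff $v$ after a failure. Such an SPE exists by Proposition 3. Since $\delta=p$ and $\kappa=0$ for every $q$, the profile is credible, and a deviator obtains at most $qv_i+(1-q)u_i(\alpha)\le v_i$.

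(c) Choose $\alpha$ and $\gamma>0$ with $b(\alpha)\le v-\gamma\mathbf 1$. Everybody votes *yes*. After a failure, the players follow $\sigma$ from Proposition 3. After a veto, they follow a profile $\sigma'$ constructed in the same way, except that $\xi_0=(v-u(a^0))/\theta$ and $B$ is enlarged accordingly.

Fix any $\tau_i$ and put $X_t=\mathbf E[u_i(a^t)-v_i]$ under $(\tau_i,\sigma'_{-i})$. Inequality (5) still holds for $t\ge1$, while $X_0/\theta=-\mathbf E\,\xi_{0,i}$. We still have $\mathbf E\,\xi_{t,i}\ge\gamma$ for $t<K$, and hence $\mathbf E\,y_{t,i}\ge\gamma$ for $t\ge1$. By (1),
$$X_0/\theta+\sum_{t\ge1}\delta^tX_t\le0\quad\text{for all }\delta\in[0,1),\tag{9}$$
with equality when $\delta=p$ and $\tau_i=\sigma_i'$.

For credibility, let $q\to1$ in (8), so that $\delta\to p$ and $\kappa\to\theta$. In round $0$ after a veto, the probabilities of $0,1,2,\dots$ levels above are proportional to $1,\theta p,\theta p^2,\dots$. Thus (9) shows that $\sigma_i'$ is optimal there. At every other step-3 information set, they are proportional to $1,p,p^2,\dots$, and optimality follows from (5) and (6).

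Finally, consider an ex-ante deviation, with any $q$. By (8) and Proposition 3(iii), the plays ending in a failure contribute a nonpositive amount to the deviator's gain. By (8) and (9), the plays ending in a veto contribute
$$(1-q)\Big(X_0+\kappa\sum_{t\ge1}\delta^tX_t\Big)\le(1-q)(1-\kappa/\theta)X_0\le0,$$
because $\kappa\le\theta$ and $X_0\le-\gamma$. ∎
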